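# A classification of local, subgroup consistent measures of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The customary postulates for measures of dependence admit infinite-dimensional families of solutions. We show that two ordinal requirements, locality and subgroup consistency, leave only a short list. Consider a nonconstant functional of bivariate checkerboard copulas with positive density that is continuous on each grid. It meets both requirements if and only if it is a continuous, strictly monotone function of one of the following: Spearman's $\rho$; a linear combination of Kendall's $\tau$ and the two directed versions of Chatterjee's $\xi$; a power divergence from independence, such as mutual information; or one further coefficient, which appears to be new. No algebraic form or differentiability is assumed.

If the functional is defined on all copulas and is continuous in the Sobolev norm, only the first two cases remain. If it is also symmetric and takes the same value at the two Fréchet–Hoeffding bounds, it is a function of the Siburg–Stoimenov measure of mutual complete dependence. For the new coefficient we give a rank estimator that is strongly consistent whenever the copula has a density.

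*Key words:* Measure of dependence, Copula, Sobolev norm, Subgroup consistency, Rank correlation, Mutual information

*MSC:* primary 62H20; secondary 62H05, 39B22.

## 1 Introduction

Let $X$ and $Y$ be continuous random variables with copula $C$, and let $P(x,y)=xy$. They are *mutually completely dependent* (m.c.d.) when each is almost surely a Borel function of the other. Siburg and Stoimenov [26] discovered that the Sobolev norm $\|C\|=(\int|\nabla C|^2)^{1/2}$ detects this property. (Integrals without further specification are Lebesgue integrals over the unit square.) Their measure
$$\omega(C)=\sqrt3\,\|C-P\|$$
is $0$ exactly under independence and $1$ exactly for m.c.d. variables. Its square is the mean of
$$\xi(C)=6\int(\partial_1C)^2-2,\qquad \xi^\top(C)=6\int(\partial_2C)^2-2, \tag{1}$$
the directed measures later studied by Dette et al. [7] and Chatterjee [3].

The thesis of [26] is that the properties required of a measure should determine the distance on which it is based. The two extreme values do not achieve this: the functional $\int|\partial_1C-y|^p+|\partial_2C-x|^p$ has the same minimizer and maximizers for every $p\ge1$. The same difficulty affects the classical postulates of Rényi [18], Schweizer and Wolff [22] and Scarsini [21]. Large families of measures with the extremes of $\xi$ are constructed in [1, 24, 27]. The measures of concordance of degree one and two have been characterized in [9, 12], and they also form infinite-dimensional families. None of this explains the special position of $\omega$ and $\xi$, of the coefficients of Spearman and Kendall,
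$$\rho(C)=12\int C-3,\qquad \tau(C)=1-4\int\partial_1C\,\partial_2C, \tag{2}$$
or of the power divergences
$$J_\alpha(C)=\int f_\alpha(c),\qquad \alpha\in\mathbb R. \tag{3}$$
Here $c$ is the density of $C$, $f_0(t)=-\log t$, $f_1(t)=t\log t$, and $f_\alpha(t)=(t^\alpha-1)/(\alpha(\alpha-1))$ otherwise. Thus $J_1$ is mutual information and $2J_2$ is Pearson's mean square contingency.

We show that these measures have a common explanation. It uses two requirements on the way in which a measure *orders* copulas. *Locality* says that whether a change of $C$ in one region raises the measure is unaffected by a change in a disjoint region. *Subgroup consistency* concerns a population cross-classified by quantiles of $X$ and $Y$. If the dependence inside one cell is raised, while the margins of that cell and the rest of the population stay fixed, then the overall dependence must rise.

We impose these requirements on checkerboard copulas with positive density, together with continuity on each grid. Up to a monotone transformation, the nonconstant solutions are then precisely
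$$\rho,\qquad \beta_1\xi+\beta_2\tau+\beta_3\xi^\top,\qquad J_\alpha,\qquad \eta,$$
where
$$\eta(C)=3-12\int\partial_1C\,\partial_2C\;c. \tag{4}$$
The coefficient $\eta$ is minus the correlation of $F_{Y|X}(Y|X)$ and $F_{X|Y}(X|Y)$. We are not aware of its use as a measure of association. Among Sobolev continuous measures on all copulas, the classification yields characterizations of $\omega$, of $\xi$, and of the pair $\rho,\tau$. In particular, it shows which properties determine the distance in [26].

Both requirements have precedents. Locality is a form of Savage's sure-thing principle [20]. Subgroup consistency comes from the measurement of inequality and poverty [10, 23], where the passage from ordinal axioms to an additive scale is a standard first step. Separate axiom systems are known for Spearman's and Kendall's distances between finite rankings [2, 5] and for mutual information as an index of segregation [11]. Those systems are designed to isolate one index. Here a single system produces all the measures above, and it assumes no symmetry, monotonicity or polynomial form.

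Section 2 states the axioms and verifies them for (1)–(4). Section 3 derives a numerical scale from the axioms, and Section 4 proves the classification. Section 5 treats measures on all copulas, Section 6 the coefficient $\eta$, and Section 7 the independence of the two requirements.

## 2 Basic properties of checkerboard copulas

Write $I=[0,1]$, $\mathfrak C$ for the set of bivariate copulas, $C^\pm$ for the Fréchet–Hoeffding bounds, and $C^\top(x,y)=C(y,x)$; see [16]. A function is *bilinear* on a rectangle if it is there a linear combination of $1,x,y,xy$.

Suppose that $C\in\mathfrak C$ is bilinear on a rectangle $R$, to which it gives mass $m>0$. Let $\pi_R$ map $R$ onto $I^2$, increasingly and affinely in each coordinate. There is a unique affine function $a$ with $C=mP\circ\pi_R+a$ on $R$. For $A\in\mathfrak C$, put
$$C[R,A]=\begin{cases} mA\circ\pi_R+a&\text{on }R,\\ C&\text{elsewhere.}\end{cases} \tag{5}$$
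This copula is a rectangular patchwork [8]. The subgroup in $R$ keeps its size and margins, and its copula changes from $P$ to $A$. We say that $A$ is *inserted* in $R$.

The *cells of order $n$* are the squares $(i+I^2)/n$ with $i\in\{0,\dots,n-1\}^2$; we denote them by $(n,i)$. The central cell of order $3$ is called $R_0$. Let $\mathfrak B_n$ be the set of copulas whose density is a positive constant on each cell of order $n$. Then $\mathfrak B_n\subset\mathfrak B_{nl}$ for all $l$, so $\mathfrak B=\bigcup_n\mathfrak B_n$ is convex.

A copula in $\mathfrak B_n$ is bilinear on each cell. It is determined by its values $z_v=C(v/n)$ at the *nodes* $v\in\{1,\dots,n-1\}^2$, and these coordinates identify $\mathfrak B_n$ with an open convex subset of $\mathbb R^{(n-1)^2}$.

Suppose that $C,C+D,C+E\in\mathfrak B$ and that the pointwise product $DE$ vanishes. On each cell of a common grid, one of the polynomials $D,E$ is then zero. In particular, $C+D+E\in\mathfrak B$. We call such $D,E$ *disjoint changes* of $C$.

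**Definition 1** *A nonconstant function $\kappa:\mathfrak B\to\mathbb R$ is called admissible if it satisfies the following conditions.*

*(A1) Continuity: $\kappa$ is continuous on each $\mathfrak B_n$.*

*(A2) Locality: for disjoint changes $D,E$ of $C\in\mathfrak B$,*
$$\kappa(C)\le\kappa(C+D)\iff\kappa(C+E)\le\kappa(C+D+E).$$

*(A3) Subgroup consistency: for $C\in\mathfrak B_n$, every cell $R$ of order $n$, and $A,B\in\mathfrak B$,*
$$\kappa(A)\le\kappa(B)\iff\kappa(C[R,A])\le\kappa(C[R,B]).$$

Continuous, strictly monotone transformations preserve admissibility. The next definition gives numerical versions of the axioms.

**Definition 2** *A function $\varphi:\mathfrak B\to\mathbb R$ is additive if it satisfies (A1) and*
$$\varphi(C+D+E)-\varphi(C+E)=\varphi(C+D)-\varphi(C) \tag{6}$$
*for all disjoint changes $D,E$ of any $C\in\mathfrak B$. It is self-similar with exponent $\alpha$ if, in addition, $\varphi(P)=0$ and there are numbers $k(n)>0$ such that*
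$$\varphi(C[R,A])=\varphi(C)+k(n)\,m^\alpha\varphi(A) \tag{7}$$
*whenever $C\in\mathfrak B_n$, $A\in\mathfrak B$, and $R$ is a cell of order $n$ with mass $m$.*

**Lemma 3** *Each functional $\varphi$ in (1)–(4) is additive and vanishes at $P$. If $R$ in (5) has width $p$ and height $q$, and $C,A\in\mathfrak B$, then $\varphi(C[R,A])=\varphi(C)+w\,\varphi(A)$ with the following weights.*

| $\varphi$ | $\rho$ | $\xi$ | $\tau$ | $\xi^\top$ | $\eta$ | $J_\alpha$ |
|---|---|---|---|---|---|---|
| $w$ | $mpq$ | $m^2q/p$ | $m^2$ | $m^2p/q$ | $m^3/(pq)$ | $m^\alpha(pq)^{1-\alpha}$ |

*For the first four functionals, $C$ and $A$ may be any copulas for which (5) is defined.*

Related decompositions and special cases appear in [13, 19].

**PROOF.** Equation (6) holds for the integral over each cell, since $D$ or $E$ vanishes there. The values at $P$ are immediate.

Let $(a_1,a_2)=\nabla a$. In the coordinates given by $\pi_R$, the partial derivatives and the density of $C[R,A]$ on $R$ are
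$$a_1+\frac mp\,\partial_1A,\qquad a_2+\frac mq\,\partial_2A,\qquad \frac m{pq}\,c_A .$$
Substitute these in (1)–(4) and expand, noting that $f_\alpha(\theta t)-\theta^\alpha f_\alpha(t)$ is affine in $t$. We have
$$\int\partial_jA=\int\partial_jA\;c_A=\frac12,\qquad \int c_A=1.$$
For the middle identity, observe that $\partial_1A(x,\cdot)$ is a distribution function with density $c_A(x,\cdot)$, and similarly for $\partial_2A$. Hence $\varphi(C[R,A])-w\varphi(A)$ does not depend on $A$. Its value is found by taking $A=P$. □

For example, let $S_l$ be the copula of $(U,\,lU\bmod1)$, where $U$ is uniform on $I$. It arises from $P$ by inserting $C^+$ in each of $l$ equal vertical strips. Therefore $S_l\to P$ uniformly, and
$$\xi(S_l)=1,\qquad\tau(S_l)=1/l,\qquad\xi^\top(S_l)=1/l^2. \tag{8}$$

**Lemma 4** *The set $\mathfrak B$ is dense in $\mathfrak C$ for the Sobolev norm. The functionals $\xi,\tau,\xi^\top$ are linearly independent on $\mathfrak B$.*

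**PROOF.** Density is essentially contained in [14]; we recall the argument. For $(U,V)\sim C$, let $T_Cf(x)=\mathbb E(f(V)\mid U=x)$, so that $\partial_1C(\cdot,y)=T_C1_{[0,y]}$. The bilinear interpolant $C_n$ of $C$ on the grid of order $n$ has the operator $E_nT_CE_n$, where $E_n$ averages over the $n$ grid intervals. Since $E_n$ tends strongly to the identity on $L^2(I)$, dominated convergence gives $\partial_1C_n\to\partial_1C$ in $L^2(I^2)$. The same holds for $\partial_2$. Thus $(1-1/n)C_n+P/n\in\mathfrak B_n$ tends to $C$.

The three functionals are Sobolev continuous, so the second claim follows from (8). □

## 3 The additive scale of an admissible measure

We use Debreu's theorem on additive utility in the following form.

**Theorem 5 ([6, Theorem 3])** *Let $K$ be a nondegenerate interval, $l\ge3$, and let $F:K^l\to\mathbb R$ be continuous and strictly increasing in each variable. Suppose that, for every set of coordinates, the ordering that $F$ induces on these coordinates does not depend on the values of the others. Then there are continuous, strictly increasing functions $u_j:K\to\mathbb R$ such that $F(t)$ and $\sum_ju_j(t_j)$ induce the same ordering of $K^l$.*

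**Proposition 6** *Every admissible $\kappa$ has the form $h\circ\varphi$, where $h$ is continuous and strictly increasing, $\varphi$ is additive, and $\varphi(P)=0$.*

**PROOF.** By convexity and (A1), $K=\kappa(\mathfrak B)$ is a nondegenerate interval. Let $P[A_1,\dots,A_4]$ be obtained from $P$ by inserting $A_1,\dots,A_4$ in the four cells of order $2$. By (A2) and (A3),
$$\kappa(P[A_1,\dots,A_4])=F(\kappa(A_1),\dots,\kappa(A_4)),$$
where $F$ is strictly increasing in each variable. When three variables are fixed, the range of $F$ is an interval, again by convexity and (A1). So $F$ is separately continuous and, being monotone, jointly continuous. The remaining hypothesis of Theorem 5 follows from (A2).

Put $\varphi=u_1\circ\kappa-u_1(\kappa(P))$. We must prove (6). Assume first that $\delta=\varphi(C+D)-\varphi(C)$ is smaller in absolute value than the length of $u_2(K)$. Choose $B,B'\in\mathfrak B$ with $u_2(\kappa(B))-u_2(\kappa(B'))=\delta$. Then
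$$\kappa(P[C,B,P,P])=\kappa(P[C+D,B',P,P]).$$
The difference of these two copulas is disjoint from the copy of $E$ in the first cell. Hence (A2) gives
$$\kappa(P[C+E,B,P,P])=\kappa(P[C+D+E,B',P,P]),$$
which says that $\varphi(C+D+E)-\varphi(C+E)=\delta$. In general, divide the segment from $C$ to $C+D$ into sufficiently short pieces and add the resulting identities. □

**Lemma 7** *Let $\varphi$ be additive and admissible, and let $\psi$ be an additive function inducing the same ordering of $\mathfrak B$. Then $\psi=w\varphi+b$ for constants $w>0$ and $b$.*

**PROOF.** We have $\psi=f\circ\varphi$, where $f$ is a strictly increasing map of one interval onto another, hence continuous. After changing both signs if necessary, there is an $A\in\mathfrak B$ with $\varphi(A)>\varphi(P)$.

Let $t_0$ be an interior point of $\varphi(\mathfrak B)$. Choose $n\ge2$ and a compact segment $\Gamma\subset\mathfrak B_n$ such that $\varphi(\Gamma)$ is a neighbourhood of $t_0$. Fix two different cells $R_1,R_2$ of order $n$. By (A3) and compactness, there is an $\varepsilon>0$ with
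$$\varphi(C[R_j,A])-\varphi(C)\ge\varepsilon\qquad(C\in\Gamma,\ j=1,2).$$
By inserting mixtures of $A$ and $P$, we can therefore raise $\varphi(C)$ by any $r\in[0,\varepsilon]$ in either cell. These two changes are disjoint. Additivity of $\varphi$ and $\psi$ gives
$$f(t+2r)-2f(t+r)+f(t)=0\qquad(t\in\varphi(\Gamma),\ 0\le r\le\varepsilon).$$
Thus $f$ is affine near $t_0$. As $t_0$ was arbitrary, $f$ is affine. □

The weight of a cell could still depend on its position and on all four values of $C$ at its corners. We show that only its size and mass matter.

**Theorem 8** *Every additive, admissible $\varphi$ with $\varphi(P)=0$ is self-similar with some exponent $\alpha\in\mathbb R$.*

**PROOF.** Let $C\in\mathfrak B_n$ and let $R$ be a cell of order $n$. The function $A\mapsto\varphi(C[R,A])$ is additive. By (A3) and Lemma 7,
$$\varphi(C[R,A])=\varphi(C)+w\,\varphi(A) \tag{9}$$
with a unique $w>0$, which depends continuously on $C$. By (6), $w$ depends only on $R$ and $C|_R$.

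These data are equivalent to the transformation $s:F\mapsto mF\circ\pi_R+a$ in (5). We call a transformation arising in this way a *frame* over $R$, and write $w=w(s)$. Let $s$ come from $(C,R)$ and $t$ from $(B,R')$. Then $st$ is the frame of $C[R,B]$ over the cell $\pi_R^{-1}(R')$. Applying (9) to $C[R,B[R',A]]$ in two ways gives
$$w(st)=w(s)w(t). \tag{10}$$

Let $G$ be the group of transformations $g:F\mapsto\theta F+a$, with $\theta>0$ and $a$ affine. Let $e$ equal $1$ on the middle third of $I$ and $-1/2$ elsewhere. The copula $C_0$ with density $1-e(x)e(y)$ gives positive mass to every cell of order $3$ except $R_0$, where it equals an affine function $a_0$. Put
$$s_\varepsilon F=\varepsilon F\circ\pi_{R_0}+a_0. \tag{11}$$
For each $g\in G$, the transformation $s_\varepsilon g$ is a frame if $\varepsilon>0$ is small. Indeed, replace the values of $C_0$ at the corners of $R_0$ by those of $s_\varepsilon gP$. Then $R_0$ receives mass $\varepsilon\theta$, and the other masses remain positive.

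If $t$ and $gt$ are both frames, (10) now shows that
$$\frac{w(gt)}{w(t)}=\frac{w(s_\varepsilon g)}{w(s_\varepsilon)}$$
for all small $\varepsilon$. So the left side is a number $\chi(g)$ that does not depend on $t$.

Suppose that $R$ does not touch the boundary of $I^2$. Parametrized by the four corner values, the frames over $R$ form an open convex subset of $\mathbb R^4$. For such a frame $t$, the map $g\mapsto gt$ takes a neighbourhood of the identity homeomorphically onto a neighbourhood of $t$. Hence $\chi$ is defined and continuous near the identity, and $\chi(gg')=\chi(g)\chi(g')$ there.

Let $g_\theta F=\theta F$ and $g^aF=F+a$. Near the identity, Cauchy's functional equation gives $\chi(g_\theta)=\theta^\alpha$ and $\chi(g^a)=\exp\ell(a)$, with $\alpha\in\mathbb R$ and $\ell$ linear. The relation $g_\theta g^a=g^{\theta a}g_\theta$ forces $\ell=0$. Thus $w/m^\alpha$ is locally constant on the frames over $R$, and so
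$$w=k(R)\,m^\alpha .$$
This formula extends to boundary cells, because $w(s)=w(st)/w(t)$ for a fixed frame $t$ over $R_0$, and the cell of $st$ does not touch the boundary.

It remains to remove the dependence on position. By (10), $k(n,i)\,k(l,j)=k(nl,li+j)$. For $i\in\{0,\dots,n-1\}^2$, the identity $(n+1)i=ni+i$ gives
$$k(n,i)\,k(n+1,0)=k(n+1,i)\,k(n,i).$$
Hence $k(N,i)=k(N,0)$ whenever both coordinates of $i$ are at most $N-2$. For an arbitrary cell $(n,i)$, it follows that
$$k(n,i)\,k(2,0)=k(2n,2i)=k(2n,0)=k(n,0)\,k(2,0).$$
So $k(n,i)$ depends only on $n$. □

## 4 The classification

We now convert self-similarity into differential equations on a fixed $\mathfrak B_N$. Write $d_v=\partial/\partial z_v$. Our functions are only known to be continuous, so all derivatives are taken in the sense of distributions.

The *depth* of a node $v$ is $\min(v_1,v_2,N-v_1,N-v_2)$. Let $H_v$ be the continuous, cellwise bilinear function that equals $1$ at $v/N$ and $0$ at all other grid points. For affine $a$, define the vector fields
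$$Z_a=\sum_u a(u/N)\,d_u,\qquad Z=\sum_u z_u\,d_u,$$
where the sums run over all nodes.

**Lemma 9** *Let $\psi$ be a linear combination of self-similar functions with the same exponent $\alpha$. On $\mathfrak B_N$, the following hold.*

*(i) $d_ud_v\psi=0$ unless $u$ and $v$ are corners of a common cell.*

*(ii) If $v$ has depth at least $2$, then $Z_ad_v\psi=0$ and $Zd_v\psi=(\alpha-1)d_v\psi$. Consequently, for every node $u$,*
$$Z_ad_ud_v\psi=0,\qquad Zd_ud_v\psi=(\alpha-2)\,d_ud_v\psi .$$

*(iii) Fix numbers $r_e\in(-1/4,1/4)$ for $e\in\{-1,0,1\}^2$, and put $P_{N,v}=P+N^{-2}\sum_er_eH_{v+e}$. Then $\psi(P_{N,v})$ is the same for all $v$ of depth at least $2$.*

**PROOF.** By linearity, we may assume that $\psi$ is self-similar. Assertion (i) follows from (6), because $H_uH_v=0$ when $u,v$ share no cell.

For (ii), let $\mathcal U$ consist of $v$ and its eight neighbours, and let $g:F\mapsto\theta F+a$ be close to the identity. Define $C^g$ by replacing $z_u$ with $\theta z_u+a(u/N)$ for $u\in\mathcal U$. Then $C^g=gC$ on the support of $H_v$.

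With $s_\varepsilon$ as in (11), choose $B,B'\in\mathfrak B_3$ whose frames over $R_0$ are $s_\varepsilon$ and $s_\varepsilon g$. The copulas $B[R_0,C^g]$ and $B'[R_0,C]$ agree on the support of $H_v\circ\pi_{R_0}$. Add $\varepsilon\theta r\,H_v\circ\pi_{R_0}$ to both, with $r$ small. By (6), the increments of $\psi$ agree. By (7), this means that
$$\psi(C^g+\theta rH_v)-\psi(C^g)=\theta^\alpha\bigl(\psi(C+rH_v)-\psi(C)\bigr).$$
On any relatively compact open subset of $\mathfrak B_N$, this holds for all small $r$ and all $g$ near the identity. Dividing by $r$ and letting $r\to0$ gives the identity of distributions
$$(d_v\psi)(C^g)=\theta^{\alpha-1}(d_v\psi)(C).$$
Differentiate with respect to $a$ and $\theta$ at the identity. This yields the first two equations of (ii) with the sums restricted to $\mathcal U$, and the omitted terms vanish by (i). The other two equations follow from $d_uZ_a=Z_ad_u$ and $d_uZ=Zd_u+d_u$.

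For (iii), fix $n\ge4$ coprime to $N$, and let $u=(2,2)$. The Chinese remainder theorem provides cells $(n,i)$ and $(N,j)$ with $Ni+v=nj+u$. Then
$$P[(n,i),P_{N,v}]=P_{nN,\,Ni+v}=P[(N,j),P_{n,u}].$$
By (7),
$$k(n)\,n^{-2\alpha}\,\psi(P_{N,v})=k(N)\,N^{-2\alpha}\,\psi(P_{n,u}),$$
and the right side does not involve $v$. □

We also need our functionals in coordinates. Let $z_{00},z_{10},z_{01},z_{11}$ be the values of $C\in\mathfrak B_N$ at the corners of a cell $R$, the first index referring to $x$. Put
$$m_R=z_{00}+z_{11}-z_{10}-z_{01},\qquad Q_R=(z_{11}-z_{00})^2-(z_{10}-z_{01})^2 .$$
Integration of the bilinear function $C|_R$ gives
$$\int_R\partial_1C\,\partial_2C=\frac{Q_R}4,\qquad \int_R(\partial_1C)^2=\frac{(z_{10}-z_{00})^2+(z_{11}-z_{01})^2}2-\frac{m_R^2}6 .$$
Write $\doteq$ for equality on $\mathfrak B_N$ up to an additive constant. Summing over the cells, we obtain
$$\begin{gathered}
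\rho\doteq\frac{12}{N^2}\sum_vz_v,\qquad \tau\doteq-\sum_RQ_R,\qquad \eta\doteq-3N^2\sum_Rm_RQ_R,\\
J_\alpha\doteq N^{2\alpha-2}\sum_Rf_\alpha(m_R),\qquad \xi+\frac2{N^2}J_2\doteq6\sum_{uv\ \mathrm{horizontal}}(z_u-z_v)^2 .
\end{gathered} \tag{12}$$
The last sum runs over the horizontal edges of the grid, with the fixed values of $C$ at boundary points. For $\xi^\top$, the same formula holds with vertical edges.

We can now prove the main result.

**Theorem 10** *A function $\kappa:\mathfrak B\to\mathbb R$ is admissible if and only if $\kappa=h\circ\varphi$, where $h$ is continuous and strictly monotone on $\varphi(\mathfrak B)$, and $\varphi$ is one of the following:*

*(i) $\rho$;*

*(ii) $\beta_1\xi+\beta_2\tau+\beta_3\xi^\top$ with $(\beta_1,\beta_2,\beta_3)\in\mathbb R^3\setminus\{0\}$;*

*(iii) $\eta$;*

*(iv) $J_\alpha$ with $\alpha\in\mathbb R$.*

**PROOF.** The listed functions are nonconstant by (12) and Lemma 4. They are self-similar by Lemma 3 with $p=q=1/n$. Hence they are admissible.

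For the converse, Proposition 6 and Theorem 8 reduce the problem to a nonzero self-similar function $\varphi$, with exponent $\alpha$ say. Let $W$ be the span of the listed functions that have this exponent:
$$W=\begin{cases}\operatorname{span}(J_1,\rho),&\alpha=1,\\ \operatorname{span}(J_2,\xi,\tau,\xi^\top),&\alpha=2,\\ \operatorname{span}(J_3,\eta),&\alpha=3,\\ \operatorname{span}(J_\alpha),&\text{otherwise.}\end{cases}$$
Fix $n\ge3$ and $N=3n$. Starting from $\psi=\varphi$, we subtract elements of $W$ in three steps. Lemma 9 applies to $\psi$ throughout.

*Step 1: diagonals.* Let $R$ be a cell whose corners have depth at least $2$. Let $u,v$ be opposite corners, and put
$$\Lambda=m_R^{2-\alpha}\,d_ud_v\psi .$$
A node $u'$ that is not a corner of $R$ fails to share a cell with at least one of $u,v$. So $d_{u'}\Lambda=0$ by Lemma 9(i). Since $Z_am_R=0$ and $Zm_R=m_R$, Lemma 9(ii) gives $Z_a\Lambda=Z\Lambda=0$.

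These vector fields span all directions at every point. Indeed, in the four corner coordinates, the fields $Z_a$ span the kernel of the linear form $m_R$, and $Z$ is transversal to this kernel because $m_R>0$. Every coordinate field is therefore a combination of them with smooth coefficients. Hence $\Lambda$ is constant on the convex set $\mathfrak B_N$. Labelling the corners as above, we have
$$d_{00}d_{11}\psi=b^+m_R^{\alpha-2},\qquad d_{10}d_{01}\psi=b^-m_R^{\alpha-2}. \tag{13}$$
The constants $b^\pm$ are determined by mixed second differences of $\psi$ at $P$. By Lemma 9(iii), they do not depend on $R$.

Computing $d_{00}d_{11}d_{10}d_{01}\psi$ from each equation in (13), we find
$$(\alpha-2)(\alpha-3)(b^+-b^-)=0.$$
By (12), the pair $(b^+,b^-)$ of $J_\alpha$ is a nonzero multiple of $(1,1)$. The pair of $\tau$, for $\alpha=2$, and the pair of $\eta$, for $\alpha=3$, are nonzero multiples of $(1,-1)$. For $\eta$ this follows from
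$$d_{00}d_{11}(m_RQ_R)=-2m_R,\qquad d_{10}d_{01}(m_RQ_R)=2m_R .$$
In every case, subtracting an element of $W$ makes $b^+=b^-=0$.

*Step 2: edges.* Let $u,v$ be horizontal or vertical neighbours, both of depth at least $3$, and put $\Lambda=d_ud_v\psi$. Consider any third node $u'$. Either it shares no cell with one of $u,v$, or it is diagonally opposite to one of them in a cell covered by Step 1. In both cases $d_{u'}\Lambda=0$.

An affine function can take arbitrary values at two points. So $Z_a\Lambda=0$ gives $d_u\Lambda=d_v\Lambda=0$, and $\Lambda$ is constant. The equation $Z\Lambda=(\alpha-2)\Lambda$ shows that $\Lambda=0$ unless $\alpha=2$.

If $\alpha=2$, Lemma 9(iii) shows that there is one constant for horizontal edges and one for vertical edges. By (12), we can remove them by subtracting multiples of $\xi+2N^{-2}J_2$ and $\xi^\top+2N^{-2}J_2$. This preserves $b^\pm=0$.

*Step 3: nodes.* Let $v$ have depth at least $4$. We now have $d_ud_v\psi=0$ for all $u\ne v$. The equation $Z_ad_v\psi=0$ with $a=1$ gives $d_v^2\psi=0$ as well. Thus $d_v\psi$ is constant, and by Lemma 9(ii) it vanishes unless $\alpha=1$. If $\alpha=1$, the constant does not depend on $v$, by Lemma 9(iii), and we remove it by subtracting a multiple of $\rho$.

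We have found $\psi_0\in W$ such that $d_v(\varphi-\psi_0)=0$ on $\mathfrak B_N$ for every $v$ of depth at least $4$.

*Step 4: conclusion.* Define $(T\psi)(A)=\psi(P[R_0,A])$. For $A\in\mathfrak B_n$, the copula $P[R_0,A]\in\mathfrak B_N$ differs from $P$ only at nodes of depth at least $n+1\ge4$. As $\varphi$ and $\psi_0$ vanish at $P$, it follows that $T\varphi=T\psi_0$ on $\mathfrak B_n$.

By (7), $T\varphi$ is a positive multiple of $\varphi$. By Lemma 3,
$$TJ_\alpha=\tfrac19J_\alpha,\qquad T\psi=\tfrac1{81}\psi\quad\text{for }\psi\in\{\rho,\xi,\tau,\xi^\top,\eta\}. \tag{14}$$
Hence, for every $n\ge3$, the function $\varphi$ agrees on $\mathfrak B_n$ with an element of $W$.

The sets $\{\psi\in W:\psi=\varphi\text{ on }\mathfrak B_{n!}\}$ form a decreasing sequence of nonempty affine subspaces of a finite-dimensional space. They stabilize, so $\varphi\in W$. Finally, $\varphi$ is an eigenvector of $T$, and so lies in one of the eigenspaces in (14). Thus it is a nonzero multiple of a function in (i)–(iv). □

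The three functionals in (ii) can be combined because they have the same weight on squares. A single non-square subgroup separates them. Let $R_*=[0,1/2]\times I$, so that $P[R_*,A]$ is the gluing of $A$ and $P$ in the sense of [25].

**Corollary 11** *An admissible $\kappa$ satisfies*
$$\kappa(A)\le\kappa(B)\iff\kappa(P[R_*,A])\le\kappa(P[R_*,B])\qquad(A,B\in\mathfrak B)$$
*if and only if it is a strictly monotone function of one of $\rho,\tau,\xi,\xi^\top,\eta,J_\alpha$.*

**PROOF.** Sufficiency follows from Lemma 3. For necessity, let $\varphi=\beta_1\xi+\beta_2\tau+\beta_3\xi^\top$. By Lemma 3,
$$\varphi(P[R_*,\cdot\,])=\tfrac12\beta_1\xi+\tfrac14\beta_2\tau+\tfrac18\beta_3\xi^\top .$$
By Lemma 7, this is a multiple of $\varphi$. By Lemma 4, only one $\beta_j$ is nonzero. □

**Corollary 12** *An admissible $\kappa$ is invariant, on every $\mathfrak B_n$, under permutations of the $n$ classes of $X$ if and only if it is a strictly monotone function of $\xi$ or of some $J_\alpha$. If the same is required for $Y$, only the $J_\alpha$ remain.*

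**PROOF.** Clearly $\xi$ and $J_\alpha$ are invariant. Reversing the classes of $X$ replaces $C$ by $y-C(1-x,y)$. This changes the signs of $\rho,\tau,\eta$ and fixes $\xi,\xi^\top$. It remains to see that $\xi^\top$ is not invariant.

Let $e,\tilde e$ be functions with values $\pm1$ and mean zero that are constant on the quarters of $I$. For the density $1+\frac12e(x)\tilde e(y)$,
$$\xi^\top=\frac32\int_0^1\Bigl(\int_0^xe\Bigr)^2dx .$$
This is $1/8$ for $e=(1,1,-1,-1)$ and $1/32$ for $e=(1,-1,1,-1)$. The last assertion follows by transposition. □

## 5 A characterization of the Sobolev measure

We pass to measures defined on all copulas. Convergence in the Sobolev norm implies uniform convergence, since copulas share their boundary values and a Lipschitz constant. The next theorem therefore includes all measures that are continuous under uniform convergence, in particular all measures of concordance.

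**Theorem 13** *Let $\kappa:\mathfrak C\to\mathbb R$ be nonconstant and Sobolev continuous. Its restriction to $\mathfrak B$ satisfies (A2) and (A3) if and only if $\kappa$ is a continuous, strictly monotone function of $\rho$ or of a nonzero combination $\beta_1\xi+\beta_2\tau+\beta_3\xi^\top$. For such $\kappa$, the following hold.*

*(i) $\kappa(C^+)=\kappa(C^-)$ and $\kappa(C^\top)=\kappa(C)$ for all $C$ if and only if $\kappa$ is a strictly monotone function of $\omega$.*

*(ii) $\kappa$ attains its maximum exactly at the copulas of m.c.d. variables if and only if it is a strictly increasing function of $t\xi+(1-t)\xi^\top$ for some $t\in(0,1)$.*

*(iii) $\kappa$ is constant on the copulas for which $Y$ is a function of $X$ if and only if it is a strictly monotone function of $\xi$.*

*(iv) $\kappa$ is continuous under uniform convergence if and only if it is a strictly monotone function of $\rho$ or of $\tau$.*

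The hypotheses of (i) prescribe no extreme values. That the extremes lie exactly at independence and at mutual complete dependence is a consequence.

**PROOF.** Sufficiency of the stated form follows from Theorem 10. Conversely, $\kappa$ is nonconstant on $\mathfrak B$ by Lemma 4. So $\kappa=h\circ\varphi$ on $\mathfrak B$, with $\varphi$ as in Theorem 10. Fix $A\in\mathfrak B$.

Suppose that $\varphi=J_\alpha$. Let $A_n$ arise from $P$ by inserting $A$ in all cells of order $n$. Then $J_\alpha(A_n)=J_\alpha(A)$ and $\|A_n-P\|=\|A-P\|/n$. Hence $\kappa(A)=\kappa(P)$ for every $A\in\mathfrak B$, a contradiction.

Suppose that $\varphi=\eta$. Let $O_n$ be the ordinal sum of $n$ copies of $A$ on the diagonal cells of order $n$. Each of these cells $R$ has mass $1/n$, and $\nabla O_n=(\nabla A)\circ\pi_R$ on it. Therefore
$$\eta(O_n)=\eta(A). \tag{15}$$
Moreover, $O_n=C^+$ outside a set of area $1/n$, so $\|O_n-C^+\|\to0$. Put $A_n=(1-\varepsilon_n)O_n+\varepsilon_nP\in\mathfrak B$. If $\varepsilon_n>0$ tends to $0$ fast enough, then $\eta(A_n)\to\eta(A)$ and $\|A_n-C^+\|\to0$. Hence $\kappa(A)=\kappa(C^+)$ for every $A\in\mathfrak B$, again a contradiction.

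In the remaining cases $\varphi$ is Sobolev continuous. For $C\in\mathfrak C$, choose $C_n\in\mathfrak B$ tending to $C$. Then $\varphi(C_n)\to\varphi(C)$ and $h(\varphi(C_n))\to\kappa(C)$. So $\kappa=h\circ\varphi$ on $\mathfrak C$, once $h$ is extended by its one-sided limits to those endpoints of $\varphi(\mathfrak B)$ that lie in $\varphi(\mathfrak C)$. The extension is continuous and strictly monotone.

The "if" parts of (i)–(iv) are known properties of $\omega,\xi,\rho,\tau$; see [7, 16, 26]. For the converses in (i)–(iii), note that each hypothesis implies $\varphi(C^+)=\varphi(C^-)$. This excludes $\rho$ and forces $\beta_2=0$. By (8),
$$\varphi(C^+)=\beta_1+\beta_3,\qquad\varphi(S_2)=\beta_1+\tfrac14\beta_3,\qquad\varphi(S_2^\top)=\tfrac14\beta_1+\beta_3 .$$
In (i), the last two values agree, so $\beta_1=\beta_3$ and $\varphi=2\beta_1\omega^2$. In (ii), we may take $h$ increasing. The first value then exceeds the other two, so $\beta_1,\beta_3>0$. In (iii), the first two values agree, so $\beta_3=0$.

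In (iv), let $\varphi=\beta_1\xi+\beta_2\tau+\beta_3\xi^\top$. Since $h^{-1}$ is continuous, both $\varphi(S_l)$ and $\varphi(S_l^\top)$ tend to $\varphi(P)=0$. By (8), $\beta_1=\beta_3=0$. □

**Corollary 14** *Let $\nu$ be a norm on the linear span of $\mathfrak C$. Suppose that $\kappa(C)=\nu(C-P)$ is Sobolev continuous, is invariant under transposition, satisfies (A2) and (A3), and has $\kappa(C^+)=\kappa(C^-)=1$. Then*
$$\nu(C-P)=\sqrt3\,\|C-P\|\qquad\text{for all }C\in\mathfrak C .$$

**PROOF.** By Theorem 13(i), $\kappa=h\circ\omega$. At $P+t(C^+-P)$ with $t\in I$, both $\kappa$ and $\omega$ equal $t$. So $h$ is the identity. □

## 6 The coefficient $\eta$

Formula (4) is meaningful for every copula with a density. It can be estimated from neighbouring ranks, following the idea of Chatterjee [3].

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$. Let $i'$ be the index of the next larger $X$-value after $X_i$, and $i''$ the index of the next larger $Y$-value after $Y_i$. Ties, which have probability zero, are broken by index. Put
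$$\eta_n=-\frac3n\sum_{i=1}^n\operatorname{sgn}(Y_{i'}-Y_i)\,\operatorname{sgn}(X_{i''}-X_i),$$
where a term is $0$ if $i'$ or $i''$ does not exist. This statistic requires two sorts and no tuning parameter.

**Theorem 15** *Let $X$ and $Y$ be continuous random variables whose copula $C$ has a density.*

*(i) $\eta(C)=-\operatorname{Corr}\bigl(F_{Y|X}(Y|X),F_{X|Y}(X|Y)\bigr)$. In particular, $\eta$ is symmetric and $|\eta|\le1$.*

*(ii) If $X,Y$ are jointly normal with correlation $r\in(-1,1)$, then $\eta(C)=\rho(C)=\frac6\pi\arcsin\frac r2$.*

*(iii) $\eta_n\to\eta(C)$ almost surely.*

**PROOF.** For $(U,V)\sim C$, the two variables in (i) are $\partial_1C(U,V)$ and $\partial_2C(U,V)$. Both are uniform on $I$, because the conditional distributions are continuous. This gives (i).

For (ii), standardize $X$ and $Y$. The two variables in (i) are then the probability integral transforms of $Y-rX$ and $X-rY$, which are jointly normal with correlation $-r$. The classical formula for Spearman's $\rho$ of a normal pair proves the claim.

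For (iii), we may assume uniform margins. Condition on $(X_1,Y_1)=(x,y)$, where $(x,y)\in(0,1)^2$ is a Lebesgue point of $c$ at which $p_j=\partial_jC(x,y)$ exists for $j=1,2$. Almost every point qualifies. As $t\downarrow0$, the four sets
$$(x,x+t]\times[0,y],\quad (x,x+t]\times(y,1],\quad [0,x]\times(y,y+t],\quad (x,1]\times(y,y+t]$$
have masses $\lambda_jt+o(t)$, where $(\lambda_1,\dots,\lambda_4)=(p_1,1-p_1,p_2,1-p_2)$. They overlap only in a square of mass $O(t^2)$.

Let $T_j$ be the least $t$ for which the $j$-th set contains another observation, with $T_j=\infty$ if there is none. For $t_1,\dots,t_4\ge0$,
$$\Pr(nT_j>t_j\text{ for all }j)=\Bigl(1-\frac1n\sum_j\lambda_jt_j+o(1/n)\Bigr)^{n-1}\to\exp\Bigl(-\sum_j\lambda_jt_j\Bigr).$$
So the $nT_j$ converge jointly to independent exponential variables, rate $0$ meaning the value $\infty$.

In the term $i=1$ of $\eta_n$, the first sign records which of $T_1,T_2$ is smaller, and the second does the same for $T_3,T_4$. Ties within these pairs have limiting probability zero. The conditional mean of the product therefore tends to $(1-2p_1)(1-2p_2)$. By dominated convergence,
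$$\mathbb E\,\eta_n\to-3\int(1-2\partial_1C)(1-2\partial_2C)\,c=\eta(C).$$

Replacing one observation changes at most five terms: its own, and those of its old and new predecessors in the two orders. Thus $\eta_n$ changes by at most $30/n$. The bounded differences inequality [15] gives
$$\Pr(|\eta_n-\mathbb E\,\eta_n|>\varepsilon)\le2\exp(-n\varepsilon^2/450),$$
and the Borel–Cantelli lemma finishes the proof. □

**Remark 16** The coefficient $\eta$ is not a measure of concordance, and it does not characterize independence. By (15), it vanishes on ordinal sums of copies of $P$.

Its presence in the list has an analytic interpretation. For smooth $C$, the Euler–Lagrange expressions of $\rho,\xi,\tau,\xi^\top,\eta$ are constant multiples of
$$1,\quad \partial_1^2C,\quad \partial_1\partial_2C,\quad \partial_2^2C,\quad \partial_1^2C\,\partial_2^2C-(\partial_1\partial_2C)^2,$$
which are exactly the minors of the Hessian. Lagrangians of this kind are known in physics as Galileons [17]. Invariance under the addition of affine functions is also central to the theory of valuations on convex functions [4]. No result of either theory is used above.

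## 7 Examples and comparisons

Two examples show that neither locality nor subgroup consistency can be omitted from Theorem 10.

**Example 17** The measure $\sigma(C)=12\int|C-P|$ of Schweizer and Wolff [22] is additive, so it satisfies (A1) and (A2).

Let $e$ take the values $1,0,-1$ on the thirds of $I$, and let $C$ have density $1+\frac12e(x)e(y)$. The cell $R_0$ has mass $1/9$, and $C-P=1/18$ on it. Take $A\in\mathfrak B$ with $A\le P$ and $A\neq P$. Since $|A-P|\le1/4$, we still have $C[R_0,A]>P$ on $R_0$. Therefore
$$\sigma(C[R_0,A])=\sigma(C)-\frac{\sigma(A)}{81}.$$
According to $\sigma$, the subgroup has become more dependent and the population less so. In contrast, Lemma 3 gives
$$\omega(C[R_0,A])^2=\omega(C)^2+\frac{\omega(A)^2}{81}.$$

**Example 18** For $C\in\mathfrak B$, let $K_C$ be the integral operator on $L^2(I)$ with kernel $c-1$. Its singular values are the canonical correlations of $C$. Let $\kappa(C)$ be the sum of their fourth powers. Clearly (A1) holds.

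Let $C\in\mathfrak B_n$, and let $R$ be a cell of order $n$ with mass $m$. The operator $K_C$ acts on the step functions of order $n$ and vanishes on their orthogonal complement. The operator $K_{C[R,A]}-K_C$ does the opposite, and its singular values are those of $K_A$ multiplied by $mn$. Hence
$$\kappa(C[R,A])=\kappa(C)+(mn)^4\kappa(A),$$
and (A3) holds.

Now insert some $A\ne P$ in one cell of order $3$ of $P$, with index either $(0,0)$ or $(1,1)$. Both choices give the same value $t>0$ of $\kappa$. Insert $A$ also in the cell with index $(0,2)$. In the first case the singular values are multiplied by $\sqrt2$, and $\kappa$ becomes $4t$. In the second case their multiplicities double, and $\kappa$ becomes $2t$. So (A2) fails.
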